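\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\TT{{\mathbb T}}
\def\EE{{\mathbb E}}
\def\ii{{\rm i}}

\begin{document}
\title{Stable reconstruction of sparse wavelet signals in high dimensions: the number of Fourier measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a constant factor in the exponent, how many Fourier measurements are needed for stable (uniform $\ell_2/\ell_1$) reconstruction of $s$-sparse wavelet signals in dimension $n$. For tensor products of Haar or Daubechies wavelets with dilation $2I$, the number is $\exp(\Theta(\sqrt{n\log s}))$, provided that $s$ lies between a constant and $2^n$ and the resolution per axis lies between $\sqrt n$ and $\exp(e^{\sqrt n})$. The lower bound holds for arbitrary real frequencies and arbitrary decoders. The upper bound is attained by basis pursuit.
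\end{abstract}

\section{Introduction}

Many signals have few significant wavelet coefficients, and many instruments measure values of the Fourier transform. In this paper, we ask how many such values are needed when the dimension is high and the signal is only approximately sparse.

Let $\psi_0=\phi$ and $\psi_1=\psi$ be a compactly supported orthonormal scaling function and wavelet on $\RR$. Throughout the paper their filters satisfy condition \eqref{filter} below, which holds for the Haar wavelet and for all Daubechies wavelets. The dilation matrix $2I$ on $\RR^n$ has determinant $M=2^n$, and its tensor-product wavelets are
$$\Psi_{j,\epsilon,k}(t)=\prod_{i=1}^n2^{j/2}\psi_{\epsilon_i}(2^jt_i-k_i),\qquad \epsilon\in\{0,1\}^n,\ k\in\ZZ^n.$$
We call $\epsilon$ the channel. Fix integers $J,L\ge1$. Let $\mathcal A$ be the set of indices $(j,\epsilon,k)$ with $0\le j<J$ and $k\in[0,2^jL)^n$, where $\epsilon\ne0$ if $j\ge1$. We consider the space $X$ of signals
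\begin{equation}\label{signal}
f=\sum_{a\in\mathcal A}c_a\Psi_a,\qquad c_a\in\mathbb C.
\end{equation}
Its dimension is $N=R^n$, where $R=2^JL$ is the resolution per axis. Write $\|f\|_p$ for the $\ell_p$ norm of the coefficients, so that $\|f\|_2$ is the $L^2$ norm. A signal is $s$-sparse if it has at most $s$ nonzero coefficients, and $\sigma_s(f)$ denotes the $\ell_1$ distance from $f$ to the $s$-sparse signals.

Put $\hat f(\xi)=\int f(t)e^{-\ii t\cdot\xi}dt$. We say that a finite set $\Omega\subset\RR^n$ is \emph{$(s,K)$-stable} if some map $\Delta$ satisfies
\begin{equation}\label{stable}
\|f-\Delta(\hat f|_\Omega)\|_2\le K\,\frac{\sigma_s(f)}{\sqrt s}\qquad\text{for all }f\in X.
\end{equation}
This is the usual guarantee of compressed sensing \cite{cdd,fr}. The measurements in \eqref{stable} are exact, and no condition is placed on $\Delta$. The standard decoder is \emph{basis pursuit}, which returns a signal in $X$ of least $\ell_1$ norm with the given measurements.

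Zhang and Dragotti \cite{zd} reconstructed exactly sparse wavelet signals on the line by Prony's method. Chen, Cheng and Sun \cite{ccs} extended this to all dimensions, dilation matrices and multiplicities. For scalar wavelets they use at most $2M(s_0+\cdots+s_{J-1})$ measurements, where $s_j$ bounds the sparsity of each channel at level $j$. This count is linear in the sparsity and involves the dimension only through $M$. They also report that conventional optimization performs poorly. Their work suggests two questions. Can a count linear in the sparsity be achieved stably without the factor $M$? If not, how far can that factor be lowered?

For stable reconstruction, variable density sampling gives bounds that are linear in $s$ up to logarithms when the dimension is fixed \cite{kw,ahpr,afg}. The underlying coherence estimates were extended to higher dimensions in \cite{jah}. Sampling with density proportional to $\sum_{j,\epsilon}|\hat\Psi_{j,\epsilon,0}|^2$ and applying the theory of bounded orthonormal systems \cite[Ch.~12]{fr} gives $MJs$ measurements times logarithmic factors, which is again exponential in $n$. In the other direction, arbitrary linear measurements must number at least a multiple of $s\log(N/s)$ \cite{fpru}, and Gaussian measurements attain this order. Siegel \cite{siegel} proved that, on some Besov balls in fixed dimension, Fourier measurements lose a power of a logarithm against arbitrary ones. We know of no earlier superpolynomial lower bound, and no earlier upper bound subexponential in $n$, for the problem \eqref{stable}.

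We answer both questions for tensor-product wavelets. Let $2^{10}\le s\le2^n$ and $\sqrt n\le R\le\exp(e^{\sqrt n})$. Theorems \ref{lower} and \ref{upper} show that the least cardinality $m$ of an $(s,2)$-stable set satisfies
\begin{equation}\label{main}
\exp\big(c\sqrt{n\log s}\big)\le m\le\exp\big(C\sqrt{n\log s}\big).
\end{equation}
Thus no polynomial in $s$, $n$ and $\log R$ bounds $m$, although $O(sn\log R)$ Gaussian measurements suffice. On the other hand, $m=M^{o(1)}$ in this range whenever $\log s=o(n)$.

We prove two further lower bounds. If $R\ge\sqrt n$, then basis pursuit needs $\exp(c\sqrt s)$ measurements to recover all \emph{exactly} $s$-sparse signals when $2\le s\le n$ (Theorem \ref{bp}). If $R\ge4$, then a restricted isometry property of order two, with a fixed constant and any weights on the measurements, needs exponentially many measurements in $n$ (Proposition \ref{rip}). So the upper bound in \eqref{main} cannot be obtained through that property.

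The obstruction is the following. A frequency that weighs all $2^n$ channels about equally can hardly distinguish a wavelet from its neighbouring translates. A decoder may compensate by combining measurements with large coefficients, and Chebyshev polynomials measure how far this can go. The rate $\sqrt{n\log s}$ is familiar as the degree needed to approximate the AND of $n$ bits with error $1/s$ \cite{kls,bcwz,sherstov}, and Lemma \ref{poly} is a construction of that kind. Related estimates for analytic functions appear in \cite{bek}. Passing from rank to trace norm and then to a univariate polynomial is reminiscent of Razborov's method \cite{razborov}. The main new step is Lemma \ref{key}, which uses a factorization of the wavelet filters to control all linear combinations of $m$ Fourier measurements, however closely the frequencies cluster.

Logarithms are natural unless a base is shown. The positive constants $c,C$ depend only on the filters and may change from line to line.

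\section{Multiresolution analysis and wavelets}

We normalize $\hat\phi(0)=1$. The filters $G_0,G_1$ are the trigonometric polynomials with
$$\hat\psi_\epsilon(2\theta)=G_\epsilon(\theta)\hat\phi(\theta),\qquad\epsilon=0,1.$$
By orthonormality, the $2\times2$ matrix with rows $(G_\epsilon(\theta),G_\epsilon(\theta+\pi))$ is unitary \cite{daub}. Set $u=|G_0|^2-|G_1|^2$. Then
$$2|G_\epsilon|^2=1+(-1)^\epsilon u\qquad\text{and}\qquad u(\theta+\pi)=-u(\theta).$$
Our standing assumption is that, for some $0<\kappa\le1$,
\begin{equation}\label{filter}
u(\theta)\ge\kappa\cos\theta\qquad\text{for }|\theta|\le\pi/2.
\end{equation}
It implies that $|u(\theta)|\ge\kappa|\cos\theta|$ for all $\theta$, and that $u(\pm\pi/2)=0$. The Daubechies filter with $p\ge1$ vanishing moments has
$$u(\theta)=\int_0^{\cos\theta}(1-x^2)^{p-1}dx\Big/\int_0^1(1-x^2)^{p-1}dx,$$
see \cite[Ch.~6]{daub}. This is a concave function of $\cos\theta\in[0,1]$, so \eqref{filter} holds with $\kappa=1$. The case $p=1$ is the Haar wavelet.

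We give $\TT=\RR/2\pi\ZZ$ its normalized measure. For $\epsilon\in\{0,1\}$ and $k\in\ZZ$, define the symbol
$$E_{\epsilon,k}(\theta)=\sqrt2\,G_\epsilon(\theta)e^{-2\ii k\theta}.$$
Unitarity gives
\begin{equation}\label{twopoint}
\tfrac12\big(\overline{E_{\epsilon,k}}E_{\epsilon',k'}\big)(\theta)+\tfrac12\big(\overline{E_{\epsilon,k}}E_{\epsilon',k'}\big)(\theta+\pi)=\delta_{\epsilon\epsilon'}\,e^{2\ii(k-k')\theta}.
\end{equation}
Next, let $\mathcal F$ be a finite family of trigonometric polynomials with $\sum_{F\in\mathcal F}F(\theta)\overline{F(\theta+\pi)}=0$. Then
\begin{equation}\label{bessel}
\sum_{F\in\mathcal F}\sum_{k\in\ZZ}|\langle P,e^{-2\ii k\theta}F\rangle|^2=\frac12\int_\TT|P|^2\sum_{F\in\mathcal F}|F|^2,\qquad P\in L^2(\TT).
\end{equation}
Indeed, the sum over $k$ is the squared norm of the $\pi$-periodic part of $P\overline F$, and the cross terms cancel on summing over $F$.

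By \eqref{twopoint} and \eqref{bessel}, the symbols form an orthonormal basis of $L^2(\TT)$. Let $\delta\ge1$ bound the degrees of $G_0$ and $G_1$, and set $\nu=3\delta$. Comparing degrees shows that
\begin{equation}\label{local}
\deg F\le5\delta\quad\Longrightarrow\quad e^{-2\ii k\theta}F\in{\rm span}\{E_{\epsilon,k'}:\ \epsilon=0,1,\ |k'-k|\le\nu\}.
\end{equation}

In several variables we write $E_{\epsilon,k}(\theta)=\prod_iE_{\epsilon_i,k_i}(\theta_i)$ and $\hat\Phi(\theta)=\prod_i\hat\phi(\theta_i)$. Then
\begin{equation}\label{symbol}
\hat\Psi_{j,\epsilon,k}(2^{j+1}\theta)=2^{-(j+1)n/2}\,\hat\Phi(\theta)\,E_{\epsilon,k}(\theta).
\end{equation}

\section{Lower bounds for reconstruction of sparse wavelet signals}

Our main lower bound is the following.

\begin{theorem}\label{lower}
Assume \eqref{filter}. Let $K\ge1$ and $256K^2\le s\le2^n$, and set $\lambda=\log(\sqrt s/K)$. Then every $(s,K)$-stable set $\Omega\subset\RR^n$ satisfies
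$$\#\Omega\ge\exp\big(c\min\{\sqrt{n\lambda},\,R\lambda\}\big).$$
In particular, $\#\Omega\ge\exp(c\sqrt{n\lambda})$ if $R\ge\sqrt n$.
\end{theorem}

We first reduce to one level. Put $m=\#\Omega$ and $\ell=R/2$, and take $1\le d\le n-1$. Let $\mathcal P$ be the span of the $d$-variate symbols $E_b$ with $b\in\{0,1\}^d\times\{0,\dots,\ell-1\}^d$. Let $\|F\|_1$ be the $\ell_1$ norm of the coefficients of $F\in\mathcal P$. Replacing $E_{\epsilon,k}$ by $\Psi_{J-1,(\epsilon,1,\dots,1),(k,0,\dots,0)}$ sends $F$ to a signal $f_F\in X$ with the same coefficients. By \eqref{symbol},
\begin{equation}\label{reduce}
\hat f_F(\xi)=\rho(\xi)\,F(2^{-J}\xi_1,\dots,2^{-J}\xi_d),
\end{equation}
where $\rho$ does not depend on $F$.

Let $\Theta\subset\TT^d$ be the image of $\Omega$ under $\xi\mapsto2^{-J}(\xi_1,\dots,\xi_d)$. If $F$ vanishes on $\Theta$, then $\hat f_F$ vanishes on $\Omega$. Let $\mathcal V$ be the space of functionals on $\mathcal P$ spanned by the evaluations at points of $\Theta$. It is the annihilator of $\{F\in\mathcal P:F|_\Theta=0\}$, and $\dim\mathcal V\le m$. We give it the dual norm $\|p\|=\max_b|p(E_b)|$.

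For $\tau\in\mathbb C$, define
$$W_\tau(\theta)=\prod_{i=1}^d(1-2\tau\cos^2\theta_i).$$
Write $|y|$ for the number of nonzero entries of $y$. Then
\begin{equation}\label{walk}
W_\tau E_{\epsilon,k}=\sum_{y\in\{0,\pm1\}^d}(1-\tau)^{d-|y|}(-\tau/2)^{|y|}E_{\epsilon,k+y}.
\end{equation}
For $0\le\tau\le1$, the absolute values of the coefficients in \eqref{walk} sum to one. The next lemma gives a bound that remains valid for small complex $\tau$.

\begin{lemma}\label{key}
Let $\ell\ge4\nu$, $I=\{\nu,\dots,\ell-\nu-1\}$ and $\mathcal I=\{0,1\}^d\times I^d$. For arbitrary $p_a\in\mathcal V$, $a\in\mathcal I$, set
\begin{equation}\label{g}
g(\tau)=\frac1{\#\mathcal I}\sum_{a\in\mathcal I}p_a(W_\tau E_a).
\end{equation}
Then
$$|g(\tau)|\le m^{3/2}e^{2\nu d/\ell}\max_a\|p_a\|\qquad\text{for all complex $\tau$ with }|\tau|\le\tau_0:=\kappa^2/16.$$
\end{lemma}

\begin{proof}
Choose $z$ with $z^2=2\tau$. In one variable, define for $\epsilon=0,1$
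\begin{align*}
A_{\epsilon,1}&=\sqrt2\,G_\epsilon\cdot\big(1-(-1)^\epsilon u/4\big),& B_{\epsilon,1}&=1+(-1)^\epsilon u/4,\\
A_{\epsilon,2}&=\sqrt2\,G_\epsilon\cdot u/4,& B_{\epsilon,2}&=u/4,\\
A_{\epsilon,3}&=\sqrt2\,G_\epsilon\cdot z\cos\theta,& B_{\epsilon,3}&=-z\cos\theta.
\end{align*}
Then
\begin{equation}\label{factor}
\sum_{r=1}^3A_{\epsilon,r}B_{\epsilon,r}=(1-2\tau\cos^2\theta)E_{\epsilon,0}.
\end{equation}
Let $\alpha,\beta$ range over the six pairs $(\epsilon,r)$. By \eqref{filter}, $2|\tau|\cos^2\theta\le u^2/8$. Using $\sum_\epsilon|G_\epsilon|^2=1$ and $\sum_\epsilon(-1)^\epsilon|G_\epsilon|^2=u$, we get
\begin{align*}
\sum_\alpha|A_\alpha|^2&=2\Big(1-\frac{u^2}2+\frac{u^2}8+2|\tau|\cos^2\theta\Big)\le2\Big(1-\frac{u^2}4\Big),\\
\sum_\beta|B_\beta|^2&=2\Big(1+\frac{u^2}8+2|\tau|\cos^2\theta\Big)\le2\Big(1+\frac{u^2}4\Big).
\end{align*}
Hence $\sum_{\alpha,\beta}|A_\alpha B_\beta|^2\le4$. Since $u$ and $\cos\theta$ change sign under the shift by $\pi$, we also have
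$$\sum_\alpha A_\alpha(\theta)\overline{A_\alpha(\theta+\pi)}=2\Big(1-\frac{u^2}8-2|\tau|\cos^2\theta\Big)\sum_\epsilon G_\epsilon(\theta)\overline{G_\epsilon(\theta+\pi)}=0.$$
So \eqref{bessel} applies to the family $\{A_\alpha B_\beta\}$, and gives
\begin{equation}\label{bessel2}
\sum_{k\in\ZZ}\sum_{\alpha,\beta}|\langle P,e^{-2\ii k\theta}A_\alpha B_\beta\rangle|^2\le2\|P\|_{L^2}^2.
\end{equation}

We now pass to $d$ variables. Let $\alpha,\beta$ range over $d$-tuples of pairs, and let $A_\alpha,B_\beta$ denote the corresponding tensor products. Norms of Hilbert space operators multiply under tensor products, so \eqref{bessel2} holds on $\TT^d$ with constant $2^d$.

Fix $p\in\mathcal V$. For $k\in I^d$, the function $e^{-2\ii k\cdot\theta}A_\alpha B_\beta$ belongs to $\mathcal P$ by \eqref{local}. We may therefore form the matrix
$$H_k=\big(p(e^{-2\ii k\cdot\theta}A_\alpha B_\beta)\big)_{\alpha,\beta}.$$
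A point evaluation produces a matrix of rank at most one, so $H_k$ has rank at most $m$. The sum of the moduli of the diagonal entries of a matrix is at most its trace norm. Thus \eqref{factor} yields
\begin{equation}\label{trace}
\sum_{\epsilon\in\{0,1\}^d}|p(W_\tau E_{\epsilon,k})|\le\sum_\alpha|H_k(\alpha,\alpha)|\le\sqrt m\,\|H_k\|_{\rm F},
\end{equation}
where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

On $\mathcal P$ we have $p(F)=\langle F,P\rangle$ with $P=\sum_b\overline{p(E_b)}E_b$, and $\|P\|_{L^2}^2\le(2\ell)^d\|p\|^2$. The $d$-variate form of \eqref{bessel2} gives $\sum_{k\in I^d}\|H_k\|_{\rm F}^2\le(4\ell)^d\|p\|^2$. By \eqref{trace} and the Cauchy--Schwarz inequality,
\begin{equation}\label{onep}
\frac1{\#\mathcal I}\sum_{a\in\mathcal I}|p(W_\tau E_a)|\le\frac{\sqrt m\,(4\ell)^{d/2}}{2^d(\#I)^{d/2}}\|p\|=\sqrt m\Big(1-\frac{2\nu}\ell\Big)^{-d/2}\|p\|\le\sqrt m\,e^{2\nu d/\ell}\|p\|.
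\end{equation}

It remains to let the functional depend on $a$. By Auerbach's lemma, $\mathcal V$ has a basis of unit vectors $p^{(r)}$ whose coordinate functionals also have norm one. Hence $|p_a(F)|\le\|p_a\|\sum_r|p^{(r)}(F)|$ for all $F\in\mathcal P$. Applying \eqref{onep} to each of the at most $m$ basis vectors proves the lemma.
\end{proof}

We use three standard facts about polynomials. First, let $|g|\le\Gamma$ on the disc $|\tau|\le\tau_0$, and let $q$ be the Taylor polynomial of $g$ of degree $D$ at zero. Cauchy's estimates give
\begin{equation}\label{taylor}
|g-q|\le\Gamma2^{-D}\quad\text{on }[0,\tau_0/2].
\end{equation}
Second, let $\deg q\le D$, $h>0$ and $0<x\le1/4$. Chebyshev's inequality \cite{rivlin} gives
\begin{equation}\label{cheb}
|q(0)|\le\Big(\frac{1+\sqrt x}{1-\sqrt x}\Big)^D\max_{[xh,h]}|q|\le e^{3D\sqrt x}\max_{[xh,h]}|q|.
\end{equation}
Third, for $1\le w\le D$, V.~Markov's inequality \cite{rivlin} gives
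\begin{equation}\label{markov}
|q^{(w)}(0)|\le\Big(\frac2h\Big)^w\prod_{i=0}^{w-1}\frac{D^2-i^2}{2i+1}\,\max_{[0,h]}|q|\le\frac{(2D^2/h)^w}{w!}\max_{[0,h]}|q|.
\end{equation}
The last two facts extend to complex coefficients by taking the real part of a unimodular multiple of $q$.

\begin{proof}[Proof of Theorem \ref{lower}]
Put $\eta=K/\sqrt s=e^{-\lambda}$, so that $\eta\le1/16$. Taking $f=0$ in \eqref{stable} gives $\Delta(0)=0$. Hence
\begin{equation}\label{null}
\|f\|_2\le\eta\,\sigma_s(f)\le\eta\|f\|_1\qquad\text{whenever }f\in X\text{ and }\hat f|_\Omega=0.
\end{equation}
In particular, no nonzero $s$-sparse signal has vanishing measurements. Therefore $m\ge s$, and so $\log m\ge\lambda+\log4$.

Set $\gamma=(\kappa/(200\nu))^2$ and $d=\min\{n-1,\lfloor\gamma\ell^2\lambda\rfloor\}$. If $\ell<4\nu$ or $d<8\lambda/\tau_0$, then $R\le C$ or $n\le C\lambda$. In both cases the theorem follows from $\log m\ge\lambda$. So we assume that $\ell\ge4\nu$ and $d\ge8\lambda/\tau_0$.

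Fix $a\in\mathcal I$. By \eqref{reduce} and \eqref{null}, the $a$-th coefficient functional has norm at most $\eta$ on $\{F\in\mathcal P:F|_\Theta=0\}$. Extend this restriction to $\mathcal P$ with the same norm by the Hahn--Banach theorem, and subtract the extension from the coefficient functional. We obtain $p_a\in\mathcal V$ with
$$|p_a(E_b)-\delta_{ab}|\le\eta\qquad\text{for all }b.$$
Define $g$ by \eqref{g}. By \eqref{walk},
\begin{equation}\label{close}
|g(\tau)-(1-\tau)^d|\le\eta\qquad\text{for }0\le\tau\le1.
\end{equation}
By Lemma \ref{key}, $|g|\le\Gamma:=2m^{3/2}e^{2\nu d/\ell}$ on the disc $|\tau|\le\tau_0$.

Let $q$ be the Taylor polynomial of $g$ of degree $D=\lceil\log_2(\Gamma/\eta)\rceil$. Then $|q(0)|\ge1-\eta$. On $[\lambda/d,\tau_0/2]$ we have $(1-\tau)^d\le\eta$, so \eqref{taylor} and \eqref{close} give $|q|\le3\eta$ there. Apply \eqref{cheb} with $h=\tau_0/2$ and $x=2\lambda/(\tau_0d)\le1/4$. This gives
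$$e^{3D\sqrt x}\ge\frac{1-\eta}{3\eta}\ge\eta^{-1/2},\qquad\text{and hence}\qquad D\ge\frac\lambda{6\sqrt x}\ge\frac\kappa{34}\sqrt{d\lambda}.$$
On the other hand, $d/\ell\le\sqrt{\gamma d\lambda}$, so
$$D\log2\le\tfrac32\log m+\lambda+\log4+\frac{2\nu d}\ell\le\tfrac52\log m+\frac\kappa{100}\sqrt{d\lambda}.$$
Since $(\log2)/34>1/50$, we conclude that $\log m\ge\kappa\sqrt{d\lambda}/250$. Finally, $d\ge\frac12\min\{n,\gamma\ell^2\lambda\}$, and the theorem follows.
\end{proof}

The proof uses only \eqref{null}. Theorem \ref{lower} therefore also holds for deterministic adaptive sampling, by taking for $\Omega$ the set of frequencies queried on the zero signal.

Lemma \ref{key} also limits basis pursuit on exactly sparse signals, which is the setting of \cite{ccs}.

\begin{theorem}\label{bp}
Assume \eqref{filter}. Let $n\ge2$, $2\le s\le2^n$ and $R\ge\sqrt n$, and set $t=\min\{n,s\}$. Suppose that every $s$-sparse $f\in X$ is the unique solution of basis pursuit with data $\hat f|_\Omega$. Then
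$$\#\Omega\ge\exp\big(c\sqrt{t\log s/\log t}\big).$$
\end{theorem}

\begin{proof}
Uniqueness again gives $m\ge s$. Let $d=\lfloor\gamma t\rfloor$, where $\gamma\le1/3$ is a small constant fixed below. If $d=0$ or $\ell<4\nu$, then $t\le C$, and the claim follows from $m\ge s$. Otherwise $2d+1\le t$, and we set
$$w=\Big\lfloor\frac{\log s}{\log(2d+1)}\Big\rfloor,\qquad\text{so that}\qquad\max\Big\{1,\frac{\log s}{2\log t}\Big\}\le w\le\log m.$$
It suffices to prove that $\log m\ge c\sqrt{dw}$. This is clear if $w>d$, so let $w\le d$.

For $a=(\epsilon,k)\in\mathcal I$, let $F_a$ be the sum of the $E_{\epsilon,k+y}$ over all $y\in\{0,\pm1\}^d$ with $|y|\le w$. It has at most $(2d+1)^w\le s$ terms. By the hypothesis and \eqref{reduce}, $F_a$ has the least $\ell_1$ norm among elements of $\mathcal P$ with the same values on $\Theta$. The Hahn--Banach theorem gives $p_a\in\mathcal V$ with $\|p_a\|=1$ and $p_a(F_a)=\|F_a\|_1$. This forces $p_a(E_{\epsilon,k+y})=1$ whenever $|y|\le w$.

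Define $g$ by \eqref{g}. By \eqref{walk}, $|g|\le1$ on $[0,1]$, and $g(\tau)=(1-2\tau)^d+O(\tau^{w+1})$ at zero. By Lemma \ref{key}, $|g|\le\Gamma:=m^{3/2}e^{2\nu d/\ell}$ on the disc $|\tau|\le\tau_0$. Let $q$ be the Taylor polynomial of $g$ of degree $D=\max\{w,\lceil\log_2\Gamma\rceil\}$. Then $|q|\le2$ on $[0,\tau_0/2]$ by \eqref{taylor}, and \eqref{markov} gives
$$\Big(\frac{2d}w\Big)^w\le2^w\binom dw=\frac{|q^{(w)}(0)|}{w!}\le2\Big(\frac{4e^2D^2}{\tau_0w^2}\Big)^w.$$
Hence $D\ge\kappa\sqrt{dw}/(8e)$. Since $\ell\ge\sqrt n/2$, we have $d/\ell\le2\sqrt{\gamma d}$, and so
$$D\le w+1+\log_2\Gamma\le C\log m+6\nu\sqrt{\gamma dw}.$$
Choosing $\gamma$ so that $6\nu\sqrt\gamma\le\kappa/(16e)$ completes the proof.
\end{proof}

A restricted isometry property costs far more than \eqref{main}, even at sparsity two.

\begin{proposition}\label{rip}
Assume \eqref{filter}, and let $n\ge2$, $R\ge4$ and $\beta\ge1$. Suppose that weights $\mu_\xi\ge0$ satisfy
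$$\beta^{-1}\|f\|_2^2\le\sum_{\xi\in\Omega}\mu_\xi|\hat f(\xi)|^2\le\beta\|f\|_2^2$$
for all $2$-sparse $f\in X$. Then $\#\Omega\ge(4\beta^2)^{-1}\exp\big(\kappa(n-1)/(8\beta^2)\big)$.
\end{proposition}

\begin{proof}
Take $d=n-1$. By \eqref{reduce}, the same inequalities hold for $2$-sparse $F\in\mathcal P$ with some weights $\mu_\theta\ge0$, $\theta\in\Theta$. Put $t_\theta=d^{-1}\sum_i\cos^2\theta_i$. As a function of $\epsilon$, the quantity $|E_{\epsilon,0}(\theta)|^2$ has mean one and maximum $\prod_i(1+|u(\theta_i)|)\ge e^{\kappa dt_\theta/2}$. The upper inequality therefore gives
$$\sum_\theta\mu_\theta\le\beta\qquad\text{and}\qquad\mu_\theta\le\beta e^{-\kappa dt_\theta/2}.$$
Apply the lower inequality to $E_{\epsilon,0}+E_{\epsilon,{\bf e}_i}$, where ${\bf e}_i$ is the $i$-th unit vector, and average over $\epsilon$ and $i$. This gives $2/\beta\le4\sum_\theta\mu_\theta t_\theta$. The points with $t_\theta\le1/(4\beta^2)$ contribute at most $1/\beta$ to the right side. Each of the other points contributes at most $4\beta e^{-\kappa d/(8\beta^2)}$, which proves the claim.
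\end{proof}

\section{Stable reconstruction of sparse wavelet signals}

We now construct sampling sets that match Theorem \ref{lower}.

\begin{theorem}\label{upper}
Assume \eqref{filter}. For all $n,J,L\ge1$ and $2\le s\le2^n$, there is a set $\Omega\subset\RR^n$ with
$$\#\Omega\le J^2\log R\cdot\exp\big(C\sqrt{n\log s}\big)$$
such that, for every $f\in X$, every solution $f^\sharp$ of basis pursuit with data $\hat f|_\Omega$ satisfies
$$\|f-f^\sharp\|_1\le4\sigma_s(f)\qquad\text{and}\qquad\|f-f^\sharp\|_2\le2\sigma_s(f)/\sqrt s.$$
\end{theorem}

The measurements will be combined with weights of both signs, taken from the following polynomial.

\begin{lemma}\label{poly}
For integers $1\le H\le n$, there is a real polynomial $q(x)=\sum_{r=0}^Dq_rx^r$ with $D\le4\sqrt{nH}$ such that
$$q(1)=1,\qquad|q(1-v/n)|\le e^{-H}\ \text{ for }v=1,\dots,n,\qquad\sum_r|q_r|\le18^D.$$
\end{lemma}

\begin{proof}
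Let $Z=\lceil e\sqrt{n/H}\,\rceil$, and let $T_Z$ be the Chebyshev polynomial of degree $Z$. Put
$$\varphi(x)=\frac{1-T_Z(2x-1)}{2Z^2(1-x)},\qquad q(x)=\varphi(x)^H\prod_{i=1}^H\Big(1-\frac{n(1-x)}i\Big).$$
The degree of $q$ is $D=HZ\le4\sqrt{nH}$, and $q(1)=1$ because $T_Z'(1)=Z^2$. At $x=1-v/n$, the product vanishes if $v\le H$, and otherwise has modulus $\binom{v-1}H\le(ev/H)^H$. At the same point, $0\le\varphi\le n/(Z^2v)\le H/(e^2v)$. This proves the second assertion.

The coefficients of $T_Z(2x-1)$ alternate in sign, so their $\ell_1$ norm is $T_Z(3)\le6^Z$. Division by $1-x$ forms partial sums, so the coefficients of $\varphi$ have $\ell_1$ norm at most $(1+6^Z)/(2Z)\le6^Z$. The coefficients of the product have $\ell_1$ norm at most $(2n)^H/H!\le(2en/H)^H\le Z^{2H}\le3^{HZ}$. The last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We shall construct a random set $\Omega_1$ of at most $m_1$ points, and random functionals $Y_a$, $a\in\mathcal A$, that are linear combinations of the measurements on $\Omega_1$. For all $a,b\in\mathcal A$ they will satisfy
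\begin{equation}\label{goal}
|Y_a(\Psi_b)|\le\Gamma,\qquad|\EE Y_a(\Psi_b)-\delta_{ab}|\le\frac1{8s},\qquad\text{where }\ m_1\Gamma^2\le J^2e^{C\sqrt{n\log s}}.
\end{equation}

We first show that this suffices. Let $\Omega$ be the union of $\lceil256s^2\Gamma^2\log(8N^2)\rceil$ independent copies of $\Omega_1$, and let $p_a$ be the mean of the corresponding copies of $Y_a$. Since $\log N=n\log R$ and $\log s\le\sqrt{n\log s}$, the set $\Omega$ has the required size. Apply Hoeffding's inequality to real and imaginary parts, and take a union bound over the $N^2$ pairs. With probability at least $1/2$,
$$|p_a(\Psi_b)-\delta_{ab}|\le\frac1{4s}\qquad\text{for all }a,b\in\mathcal A.$$
Fix such an outcome, and put $h=f^\sharp-f$. Then $p_a(h)=0$ for every $a$, so $\|h\|_\infty\le\|h\|_1/(4s)$. Let $S$ index the $s$ largest coefficients of $f$, and let $h_S$ be the part of $h$ indexed by $S$. From $\|f^\sharp\|_1\le\|f\|_1$ we get
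$$\|h\|_1\le2\|h_S\|_1+2\sigma_s(f)\le\tfrac12\|h\|_1+2\sigma_s(f).$$
Hence $\|h\|_1\le4\sigma_s(f)$, and $\|h\|_2^2\le\|h\|_\infty\|h\|_1\le4\sigma_s(f)^2/s$.

It remains to achieve \eqref{goal}. Set $H=\lceil\log8s\rceil$, and let $c_0>0$ be a small constant fixed below.

\smallskip
\emph{Case 1: $H>c_0n$.} Here $n\le C\sqrt{n\log s}$, and ordinary importance sampling is enough. Let $M'\le MJ$ be the number of pairs $(j,\epsilon)$ occurring in $\mathcal A$, and let $\Sigma=\sum_{j,\epsilon}|\hat\Psi_{j,\epsilon,0}|^2$ be the sum over these pairs. Draw one point $\xi$ with density $\Sigma/((2\pi)^nM')$, and put
$$Y_a(f)=M'\,\overline{\hat\Psi_a(\xi)}\,\hat f(\xi)/\Sigma(\xi).$$
Then $|Y_a(\Psi_b)|\le M'$, and $\EE Y_a(\Psi_b)=\delta_{ab}$ by Plancherel's theorem. So \eqref{goal} holds with $m_1=1$ and $\Gamma=M'$.

\smallskip
\emph{Case 2: $H\le c_0n$.} Take $q$ from Lemma \ref{poly}, and set
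$$\Lambda=\sum_r|q_r|,\qquad n_0=\lceil16\kappa^{-2}(\log\Lambda+H)\rceil\le C\sqrt{nH}.$$
We fix $c_0\le1$ so small that $n_0\le n$. The set $\Omega_1$ is drawn as follows.

\smallskip
\noindent{\bf Algorithm 1:}
\begin{itemize}
\item[1.] Draw $r\in\{0,\dots,D\}$ with probability $|q_r|/\Lambda$, and set $\omega=\Lambda\,{\rm sgn}\,q_r$.
\item[2.] Draw $i_1,\dots,i_r$ independently and uniformly from $\{1,\dots,n\}$. Set $U=\{1,\dots,n_0\}\cup\{i_1,\dots,i_r\}$.
\item[3.] Draw the $\theta_i$ independently, uniformly from $(-\pi,\pi]$ if $i\in U$ and from $\{\pm\pi/2\}$ if $i\notin U$.
\item[4.] Set $\theta^{(0)}=\theta$. For $1\le i\le n$, let $\theta^{(i)}$ be $\theta+\pi{\bf e}_i$, reduced modulo $2\pi$ to $(-\pi,\pi]^n$.
\item[5.] Output $\Omega_1=\{2^{j+1}\theta^{(i)}:\ 0\le j<J,\ 0\le i\le n\}$.
\end{itemize}
Given $r$ and $U$, all the points $\theta^{(i)}$ have the same distribution.

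By \eqref{filter}, $|G_0|\ge|G_1|$ and $|G_0|\ge1/\sqrt2$ on $[-\pi/2,\pi/2]$. In particular, $\hat\phi$ has no zero in $[-\pi,\pi]$. For $\theta\in[-\pi,\pi]^n$ we may therefore define the normalized measurement
$$S_{j,\theta}(f)=2^{(j+1)n/2}\hat f(2^{j+1}\theta)/\hat\Phi(\theta).$$
We compute its action on each level. At level $j$, \eqref{symbol} gives
\begin{equation}\label{same}
S_{j,\theta}(\Psi_{j,\epsilon,k})=E_{\epsilon,k}(\theta).
\end{equation}
At a finer level $j+t$ with $t\ge1$, \eqref{symbol} and the refinement equation give
\begin{equation}\label{fine}
|S_{j,\theta}(\Psi_{j+t,\epsilon,k})|=\prod_{i=1}^n\bigg(\frac{|G_{\epsilon_i}(2^{-t}\theta_i)|}{|G_0(2^{-t}\theta_i)|}\prod_{l=1}^{t-1}\frac1{\sqrt2\,|G_0(2^{-l}\theta_i)|}\bigg)\le1.
\end{equation}
If $b$ has level less than $j$, then $\Psi_b$ is a finite linear combination of the $\Psi_{j,0,k}$. So there is a trigonometric polynomial $P$ with
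\begin{equation}\label{coarse}
S_{j,\theta}(\Psi_b)=P(2\theta)E_{0,0}(\theta).
\end{equation}

For $a=(j,\epsilon,k)$, choose an index $i_*$ with $\epsilon_{i_*}=1$, or put $i_*=0$ if $\epsilon=0$. Define
$$Y_a=\frac\omega2\Big(\overline{E_{\epsilon,k}(\theta)}\,S_{j,\theta}+\overline{E_{\epsilon,k}(\theta^{(i_*)})}\,S_{j,\theta^{(i_*)}}\Big).$$
The two terms have the same expectation. We verify \eqref{goal} according to the level of $b$.

Suppose that $b$ has level less than $j$. Then $j\ge1$, so $\epsilon\ne0$. By \eqref{coarse}, and by \eqref{twopoint} in coordinate $i_*$, we have $Y_a(\Psi_b)=0$ for every outcome.

For the remaining levels, note that a univariate symbol has modulus at most $\sqrt2$, and modulus one at $\pm\pi/2$. Thus \eqref{same} and \eqref{fine} give
$$|Y_a(\Psi_b)|\le\Lambda2^{\#U}\le\Gamma:=\Lambda2^{n_0+D}\le e^{C\sqrt{n\log s}}.$$

Suppose that $b$ has level greater than $j$. Every univariate symbol satisfies
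$$\int_\TT|E_{\epsilon_i,k_i}|=\int_\TT\frac{\sqrt{1+u}+\sqrt{1-u}}2\le\int_\TT\Big(1-\frac{u^2}8\Big)\le1-\frac{\kappa^2}{16}.$$
Since $\#U\ge n_0$, it follows from \eqref{fine} that
$$|\EE Y_a(\Psi_b)|\le\Lambda\,\EE|E_{\epsilon,k}(\theta)|\le\Lambda e^{-\kappa^2n_0/16}\le e^{-H}.$$

Finally, let $b=(j,\epsilon',k')$. By \eqref{twopoint}, the conditional mean of $(\overline{E_{\epsilon_i,k_i}}E_{\epsilon'_i,k'_i})(\theta_i)$ given $r$ and $U$ is
$$\delta_{\epsilon_i\epsilon_i'}\delta_{k_ik_i'}\ \text{ if }i\in U,\qquad\delta_{\epsilon_i\epsilon_i'}(-1)^{k_i-k_i'}\ \text{ if }i\notin U.$$
So $\EE Y_a(\Psi_b)=0$ unless $\epsilon=\epsilon'$ and $k_i=k_i'$ for all $i\le n_0$. In that case, let $v$ be the number of coordinates in which $k$ and $k'$ differ. Given $r$, the set $U$ avoids these coordinates with probability $(1-v/n)^r$. Hence
$$\EE Y_a(\Psi_b)=(-1)^{\sum_i(k_i-k_i')}\,q(1-v/n).$$
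This equals one if $b=a$, and has modulus at most $e^{-H}$ otherwise.

Since $e^{-H}\le1/(8s)$, we have proved \eqref{goal} with $m_1=J(n+1)$.
\end{proof}

The two theorems together give the following result, whose case $K=2$ is \eqref{main}.

\begin{corollary}
Assume \eqref{filter}, and fix $K\ge2$. If $256K^2\le s\le2^n$ and $\sqrt n\le R\le\exp(e^{\sqrt n})$, then the least cardinality of an $(s,K)$-stable set is $\exp(\Theta(\sqrt{n\log s}))$. The implied constants depend only on $K$ and the filters.
\end{corollary}

\begin{proof}
In Theorem \ref{lower} we have $\lambda\ge1$, so $\log s=2\lambda+2\log K\le2(1+\log K)\lambda$. In Theorem \ref{upper} we have $J\le\log_2R$, so $J^2\log R\le3e^{3\sqrt n}$.
\end{proof}

\section{Conclusion}

For tensor-product wavelets satisfying \eqref{filter}, and in the ranges of sparsity and resolution stated above, stable reconstruction from Fourier measurements costs $\exp(\Theta(\sqrt{\log M\cdot\log s}))$ samples. So a stable counterpart of the theorem in \cite{ccs} can have a much smaller count than $Ms$ when $\log s=o(n)$, but it cannot have a count polynomial in $s$ and $n$.

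These results concern large dimension, and the constants give no useful information for $n=2$ or $3$. The sampling sets in Theorem \ref{upper} are random, and we make no claim about running time. Two gaps remain. For bounded $R$, Theorem \ref{lower} gives only a power of $s$, and we do not know whether \eqref{main} persists. For exact recovery by basis pursuit, the exponents in Theorems \ref{bp} and \ref{upper} differ by a factor $\sqrt{\log n}$ when $s\ge n$, and by more when $s$ is much smaller than $n$.

\begin{thebibliography}{99}
\bibitem{ahpr} B. Adcock, A. C. Hansen, C. Poon and B. Roman, Breaking the coherence barrier: a new theory for compressed sensing, \emph{Forum Math. Sigma}, 5 (2017), e4.
\bibitem{afg} G. S. Alberti, A. Felisi and I. G\"uleken, On the sample complexity of Fourier compressed sensing: wavelets versus shearlets, arXiv:2607.20020.
\bibitem{bek} P. Borwein, T. Erd\'elyi and G. K\'os, Littlewood-type problems on $[0,1]$, \emph{Proc. London Math. Soc.}, 79 (1999), 22--46.
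\bibitem{bcwz} H. Buhrman, R. Cleve, R. de Wolf and C. Zalka, Bounds for small-error and zero-error quantum algorithms, \emph{Proc. 40th FOCS}, 1999, 358--368.
\bibitem{ccs} Y. Chen, C. Cheng and Q. Sun, Reconstruction of sparse wavelet signals from partial Fourier measurements, arXiv:1506.01871.
\bibitem{cdd} A. Cohen, W. Dahmen and R. DeVore, Compressed sensing and best $k$-term approximation, \emph{J. Amer. Math. Soc.}, 22 (2009), 211--231.
\bibitem{daub} I. Daubechies, \emph{Ten Lectures on Wavelets}, SIAM, 1992.
\bibitem{fpru} S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, The Gelfand widths of $\ell_p$-balls for $0<p\le1$, \emph{J. Complexity}, 26 (2010), 629--640.
\bibitem{fr} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.
\bibitem{jah} A. Jones, B. Adcock and A. Hansen, Analyzing the structure of multidimensional compressed sensing problems through coherence, arXiv:1610.07497.
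\bibitem{kls} J. Kahn, N. Linial and A. Samorodnitsky, Inclusion-exclusion: exact and approximate, \emph{Combinatorica}, 16 (1996), 465--477.
\bibitem{kw} F. Krahmer and R. Ward, Stable and robust sampling strategies for compressive imaging, \emph{IEEE Trans. Image Process.}, 23 (2014), 612--622.
\bibitem{razborov} A. A. Razborov, Quantum communication complexity of symmetric predicates, \emph{Izv. Math.}, 67 (2003), 145--159.
\bibitem{rivlin} T. J. Rivlin, \emph{Chebyshev Polynomials}, 2nd ed., Wiley, 1990.
\bibitem{sherstov} A. A. Sherstov, Algorithmic polynomials, \emph{SIAM J. Comput.}, 49 (2020), 1173--1231.
\bibitem{siegel} J. W. Siegel, Nearly optimal bounds on the Fourier sampling numbers of Besov spaces, arXiv:2508.13991.
\bibitem{zd} Y. Zhang and P. L. Dragotti, On the reconstruction of wavelet-sparse signals from partial Fourier information, \emph{IEEE Signal Process. Lett.}, 22 (2015), 1234--1238.
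\end{thebibliography}

\end{document}
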